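\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calerr}{\mathrm{calerr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\down}{{\downarrow}}
\DeclareMathOperator{\sgn}{sign}

\title{The Minimax Rate of Sequential Calibration\\ with Imperfect Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan et al.\ showed that a binary sequence of length $T$ can be forecast with calibration error polynomially smaller than $T^{2/3}$, and the optimal exponent $\gamma$ is now known to be below $0.608$. These results assume that the forecaster sees exactly the outcomes on which it is scored. We characterize the minimax rate without this assumption.

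Let $n^{b+o(1)}$ be the value of the sign-preservation game with $n$ cells and $n$ rounds. If any constant fraction of the outcomes is lost or flipped at random, leaving some information, the minimax error is $T^{\theta+o(1)}$, where
\[
\theta=\frac{3-b}{5-2b}\in(0.6396,\,0.6492).
\]
Thus the $T^{2/3}$ barrier can still be broken, but arbitrarily mild noise makes calibration polynomially harder. The same exponent is optimal when every outcome is seen and the error is measured against the true probabilities. More generally, we give matching upper and lower bounds for every noise channel, uniformly in the channel. We also show that feedback which depends on the forecast through finitely many intervals leads to exactly four exponents: $\gamma$, $\theta$, $1/(2-\theta)$ and $1$. Behind these results is a tight trade-off between calibration error and the number of distinct forecasts.
\end{abstract}

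\section{Introduction}

A forecaster is \emph{calibrated} if the events to which it assigns probability $p$ occur with frequency close to $p$ \cite{Daw82}. Foster and Vohra \cite{FV98} showed that a randomized forecaster can achieve this on every sequence of outcomes, by reacting to its own past errors. In many applications, however, a forecaster knows those errors only approximately. Patients are lost to follow-up, labels are wrong or are randomized for privacy, and a lender never learns whether a rejected applicant would have repaid. Even a complete record is a noisy view of the underlying probabilities. This paper asks how such imperfections change the best possible rate of calibration.

\paragraph{Sequential calibration}
On each round $t\in[T]$, a forecaster picks $p_t\in[0,1]$ while an adversary simultaneously picks $y_t\in\{0,1\}$. The forecaster is charged
\begin{equation}\label{eq:calerr}
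\calerr(T):=\sum_{p}\Big|\sum_{t\le T:\,p_t=p}(y_t-p)\Big|.
\end{equation}
When $y_t$ is revealed after each round, the classical bounds on the expected error are $\Omega(T^{1/2})$ and $O(T^{2/3})$ \cite{FV98,Har22}. Qiao and Valiant \cite{QV21} raised the lower bound by means of a combinatorial game called sign preservation. Dagan, Daskalakis, Fishelson, Golowich, Kleinberg and Okoroafor \cite{DDF} allowed the cells of that game to be reused. They proved that its value on $n$ cells and $n$ rounds is
\[
\opt(n,n)=n^{b+o(1)}\qquad\text{with } b<1,
\]
and deduced the first upper bound with exponent below $2/3$. (That the exponent $b$ exists as a limit was shown later \cite{Zou26}.) Explicit exponents and efficient algorithms followed \cite{DF26,Zha26,Che26}. Most recently, Noarov \cite{Noa26} and Zou \cite{Zou26} showed that the minimax error is $T^{\gamma+o(1)}$ for an exponent $\gamma$ determined by sign preservation, and Noarov proved $0.58008<\gamma<0.60791$.

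The $T^{2/3}$ bound is robust: its proof works equally well with unbiased estimates of the outcomes. The optimal forecasters, in contrast, track the error at each forecast value and cancel it later, random fluctuations included. A forecaster with imperfect feedback cannot see all of these fluctuations. For such a forecaster the results above leave the whole range from $\gamma$ to $2/3$ open.

\begin{question}\label{q:main}
What is the optimal calibration error when outcomes are observed imperfectly? How much of the improvement over $T^{2/3}$ remains?
\end{question}

\paragraph{Our contributions}
We answer Question~\ref{q:main} in terms of the constant
\[
\theta:=\frac{3-b}{5-2b}.
\]
Known bounds on $b$ (Fact~\ref{fact:known}) give $0.6396<\theta<0.6492$, so $\gamma<\theta<2/3$.

A \emph{channel} is a pair $Q=(Q_0,Q_1)$ of distributions on a finite set. The forecaster knows $Q$, and after round $t$ it sees only a signal $z_t\sim Q_{y_t}$. Define
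\begin{equation}\label{eq:sigma}
\Delta(Q):=\frac12\sum_z\frac{(Q_1(z)-Q_0(z))^2}{Q_0(z)+Q_1(z)}\in[0,1],
\qquad
\sigma^2(Q):=\frac{1-\Delta(Q)}{\Delta(Q)}\in[0,\infty].
\end{equation}
We call $Q$ \emph{perfect} if $\Delta=1$, \emph{blind} if $\Delta=0$, and \emph{noisy} otherwise. If each outcome is lost with probability $\rho$ then $\Delta=1-\rho$. If it is flipped with probability $\rho$ then $\Delta=(1-2\rho)^2$.

\begin{theorem}[Minimax rate for every channel]\label{thm:channel}
The minimax expected calibration error with channel $Q$ is
\[
T^{o(1)}\cdot\Big(T^{\gamma}+T\cdot\min\big\{1,\ \sigma^2(Q)/T\big\}^{1-\theta}\Big),
\]
where the $o(1)$ term, of either sign, tends to zero uniformly in $Q$. In particular, the error is $T^{\theta+o(1)}$ for every fixed noisy channel.
\end{theorem}

Here and below, upper bounds hold against adaptive adversaries and lower bounds use oblivious ones. Theorem~\ref{thm:channel} shows that the exponent is discontinuous at the perfect channel: losing one outcome in a thousand raises it by more than $0.03$. The transition occurs at $\sigma^2=T^{-(\theta-\gamma)/(1-\theta)}$, so even losing a $T^{-0.08}$ fraction of the outcomes has a polynomial cost.

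The next result concerns a forecaster who sees everything that happens. Only the scoring changes.

\begin{theorem}[Calibration to the true probabilities]\label{thm:true}
Suppose the adversary picks $\mu_t\in[0,1]$, the forecaster observes a draw from $\mathrm{Ber}(\mu_t)$, and the error is $\sum_p|\sum_{t:p_t=p}(\mu_t-p)|$. The minimax expected error is $T^{\theta+o(1)}$.
\end{theorem}

So the progress from $2/3$ down to $\theta$ carries over to the process that generates the data. Progress below $\theta$ is possible only by fitting the realized outcomes.

Feedback may also depend on the forecast. A \emph{feedback rule} is a partition of $[0,1]$ into finitely many intervals of positive length, with a channel for each. The signal on round $t$ comes from the channel of the interval containing $p_t$. In the spirit of the classification of partial monitoring games \cite{BFP14}, we find the exponent of every such rule.

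\begin{theorem}[Four rates]\label{thm:four}
For a fixed feedback rule, the minimax expected calibration error is
\[
\begin{array}{ll}
T^{\gamma+o(1)} & \text{if all channels are perfect,}\\
T^{\theta+o(1)} & \text{if some channel is noisy and none is blind,}\\
T^{1/(2-\theta)+o(1)} & \text{if some but not all channels are blind,}\\
\Theta(T) & \text{if all channels are blind.}
\end{array}
\]
\end{theorem}

The third case includes apple-tasting feedback \cite{HLL00}, in which $y_t$ is seen only if $p_t\ge1/2$. Its exponent lies between $0.735$ and $0.741$, below the $3/4$ obtained from a fixed grid with random exploration.

All three theorems rest on a trade-off that is already present with perfect feedback.

\begin{theorem}[Calibration with few values]\label{thm:few}
With perfect feedback, the minimax expected error among forecasters that use at most $N$ distinct values on every run is $T^{o(1)}\cdot(T^\gamma+T/N^{2-b})$, uniformly in $N$.
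\end{theorem}

If the $N$ values are announced in advance, the error is $\Omega(T/N)$. Theorem~\ref{thm:few} says that choosing them online gains exactly a factor $N^{1-b}$, until the error reaches $T^\gamma$.

\paragraph{Relation to earlier work}
The closest result is \cite[Theorem~4.1]{DDF}, which for perfect feedback gives the exponent $(3-2g)/(5-4g)$, where $g=\sup_\alpha f(\alpha)/(1+\alpha)$ and $\opt(n,n^\alpha)=O(n^{f(\alpha)})$. Our $\theta$ is this expression with the supremum replaced by the value at $\alpha=1$. We obtain it from a different reduction, and we prove a converse. From \cite{DDF} we take the idea of biasing forecasts according to a labeler, and the potential in Lemma~\ref{lem:far}. The bookkeeping of accounts in Section~\ref{sec:upper} follows \cite{Zou26}, and adaptive refinement of a dyadic grid also appears in \cite{HMRZ26}. The division of a lower bound into near-truthful and untruthful rounds goes back to \cite{QV21}; see also \cite{CLNR26}.

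We do not determine the numerical value of $b$ or $\gamma$, and our forecasters are not computationally efficient. The rates $T^\theta$ and $T^{1/(2-\theta)}$ are proved here in full. The numerical bounds, and the statements that involve $\gamma$, use the results quoted in Section~\ref{sec:spr}.

\section{Preliminaries}

\subsection{Calibration through a Channel}

The forecaster may randomize, and it sees its own forecasts and the signals. An \emph{adaptive} adversary sees all past forecasts, outcomes and signals. An \emph{oblivious} adversary draws the whole outcome sequence in advance. We write $E_t(p):=\sum_{u\le t:\,p_u=p}(y_u-p)$, so that $\calerr(t)=\sum_p|E_t(p)|$, and $x_+:=\max\{x,0\}$.

It is convenient to allow forecasts outside $[0,1]$. Clipping them to $[0,1]$ cannot increase \eqref{eq:calerr}, since for $p<0$ we have $y_t-p\ge y_t\ge0$, and symmetrically for $p>1$.

\begin{lemma}\label{lem:estimator}
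If $\Delta(Q)>0$, there is a function $\hat y$ of the signal that has mean $y$ and variance at most $\sigma^2(Q)$ under $Q_y$, for both values of $y$. If $\sigma^2(Q)\le1$, it takes values in $[-1/2,3/2]$.
\end{lemma}
\begin{proof}
Let $f=(Q_1-Q_0)/(Q_0+Q_1)\in[-1,1]$, and write $\E_y$ for expectation under $Q_y$. Then $\E_1f+\E_0f=0$, while $\E_1f-\E_0f$ and $\E_1f^2+\E_0f^2$ both equal $2\Delta$. So $\hat y=\frac12+f/(2\Delta)$ is unbiased, and its two variances sum to $\sigma^2/2$. Finally, $\sigma^2\le1$ means $\Delta\ge1/2$.
\end{proof}

We will also use the following identity, which is immediate from \eqref{eq:sigma}:
\begin{equation}\label{eq:overlap}
\sum_z\frac{Q_0(z)Q_1(z)}{Q_0(z)+Q_1(z)}=\frac{1-\Delta(Q)}2.
\end{equation}

\subsection{The Sign-Preservation Game}\label{sec:spr}

The game of sign preservation with reuse \cite{DDF} is played on a row of $n$ empty cells for at most $s$ rounds. On each round a \emph{pointer} either stops or names an empty cell. A \emph{labeler} may then erase minus signs to the left of that cell and plus signs to its right, and must write a sign in it. The value $\opt(n,s)$ is the number of signs left at the end when the pointer maximizes it and the labeler minimizes it. Both players have optimal deterministic strategies. In the original game of \cite{QV21}, no cell may be named twice.

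\begin{fact}\label{fact:known}
The limits $b(a)=\lim_n\log_n\opt(n,\lfloor n^a\rfloor)$ exist; we write $b=b(1)$. With perfect feedback, the minimax expected error is $T^{\gamma+o(1)}$ against both adaptive and oblivious adversaries, where $\gamma=\max_{a\ge0}(1+b(a))/(2+a)$ \cite[Theorem~1]{Zou26}; see also \cite{Noa26}. Moreover, $b>0.70927$ \cite[Theorem~2]{Zou26} and $0.58008<\gamma\le200/329$ \cite{Noa26}.
\end{fact}

Taking $a=1$ gives $b\le3\gamma-1\le271/329$. Since $\theta$ increases with $b$, we get $0.6396<\theta\le716/1103<0.6492$.

Call a position in a word over $[n]$ \emph{right-safe} if no later letter is smaller than its letter, and \emph{left-safe} if no later letter is larger. A \emph{descent rule} gives each position an action in $\{+,-,\down\}$ that depends only on the word up to that position. Its \emph{cost} on a word is
\begin{align*}
W:={}&\tfrac1n\,\#\{\text{right-safe positions with action }+\}+\tfrac1n\,\#\{\text{left-safe positions with action }-\}\\
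&+n\,\#\{(j,D)\in[n]\times\{\text{left},\text{right}\}:\ \text{some $D$-safe position with letter $j$ has action }\down\}.
\end{align*}

\begin{fact}[{\cite[Lemma~8, with $B=1$]{Zou26}}]\label{fact:descent}
For all $n\ge1$ and $T\ge2$ there is a descent rule whose cost on every word over $[n]$ of length at most $T$ is $O(T^\gamma\log T)$, with an absolute implied constant.
\end{fact}

\section{Overview of Theorem~\ref{thm:channel}}

Suppose the forecaster spreads its forecasts evenly over $N$ values. At each value it knows the sum of the outcomes only to within about $\sigma\sqrt{T/N}$, and it cannot cancel an error that it cannot see. This costs $\sigma\sqrt{NT}$ in total. Using fewer values reduces this term, but by Theorem~\ref{thm:few} it costs $T/N^{2-b}$. The two terms balance at
\[
N=(T/\sigma^2)^{1/(5-2b)},\qquad\text{where both equal }\ T(\sigma^2/T)^{1-\theta}.
\]
The work is to show that $T/N^{2-b}$ is the right price in both directions.

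\paragraph{One labeler for each visit number}
By the minimax theorem, the forecaster may be assumed to know the conditional mean $x_t$ of $y_t$. It rounds $x_t$ down or up on a grid of width $1/N$, as directed by a labeler. The resulting bias can be removed whenever the corresponding sign could be erased. The difficulty is that $x_t$ may return many times to a cell that still holds a sign. We send the $h$-th visit to every cell to a separate, $h$-th labeler, and we split a cell after $T/N$ visits. Each labeler then plays a legal game and leaves about $N^b$ signs, each worth $1/N$. With $T/N$ labelers the bias is about $T/N^{2-b}$, and at most $N$ cells are ever split.

\paragraph{Removing reuse}
For the converse, the adversary follows a random pointer and spends one epoch in each cell it names. Forecasts far from the current cell create bias, which survives with probability about $N^{b-1}$. Forecasts inside the cell incur the unseen error, but only if the epochs use about $N$ \emph{different} cells. An optimal pointer need not do this. It may return to a small set of cells, or earn most of its value on a few rounds. We repair both defects in Section~\ref{sec:reuse}. Substituting a random walk for each move spreads the value over about as many rounds as there are cells. We then shift the resulting strategy at random and compose it with itself, which makes repeated cells rare enough to remove.

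\section{Equivalence between Noisy Calibration and Sign Preservation}

This section proves one general upper bound and one general lower bound. Theorems~\ref{thm:channel}--\ref{thm:few} follow by choosing parameters, which we do in Appendix~\ref{app:main}.

\subsection{Upper Bounding the Error using Sign Preservation}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let the outcomes $y_t$ lie in $[0,1]$ and the signals in a finite set. Suppose that from $p_t$ and $z_t$ the forecaster can compute an estimate $\hat y_t$ which, given $p_t$, $y_t$ and the entire past, has mean $y_t$ and variance at most $\sigma^2$. Let $N\le\sqrt T$ be a power of two.
\begin{enumerate}
\item[(a)] Some forecaster uses at most $8N$ values on every run and has expected error at most
\[O\big((1+\sigma)\sqrt{NT}\big)+T^{1+o(1)}N^{b-2}.\]
\item[(b)] If $\hat y_t\in[-1/2,3/2]$, some such forecaster has expected error at most
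\[O\big(\sigma\sqrt{NT}\big)+T^{1+o(1)}N^{b-2}+T^{\gamma+o(1)}.\]
\end{enumerate}
The implied constants are absolute, and the $o(1)$ terms depend only on $T$.
\end{theorem}

\paragraph{Setup for Algorithm~\ref{alg:upper}}
The algorithm receives $x_t\in[0,1]$ before it forecasts and $v_t\in[-1/2,3/2]$ afterward. We will take $v_t=x_t$ for part (a) and $v_t=\hat y_t$ for part (b).

Assume $T\ge2$. Let $H=\lceil T/N\rceil$, and let $n_{\max}$ be the least power of two that is at least $T$. At each \emph{resolution} $n\in\{1,2,4,\dots,n_{\max}\}$, a point $x$ lies in the cell with index $j_n(x)=\min\{\lfloor nx\rfloor,n-1\}$. We identify these indices with $[n]$. The cell $(n,j)$ has two \emph{accounts}: $(n,j,+)$ with forecast $(j-1)/n$, and $(n,j,-)$ with forecast $(j+2)/n$. The \emph{balance} $Z$ of an account is the sum of $v_t-p_t$ over the rounds on which it was used.

For each resolution $n$ and residue $r\in\{0,1,2\}$ we keep a word $w_{n,r}$, initially empty. For each $h\in[H]$ we also keep an optimal labeler $\mathcal L_{n,r,h}$ for the game with $n$ cells and $n$ rounds.

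\begin{algorithm}[ht]
\caption{Round $t$ of the forecaster for Theorem~\ref{thm:upper}}\label{alg:upper}
\begin{algorithmic}[1]
\Require A descent rule for each resolution, and the value $x_t$.
\If{some account, with resolution $n$ and forecast $p$, has $|Z|>3$ and $\sgn(Z)(x_t-p)\le-1/n$}
 \State Select the first such account. \Comment{a \emph{correction} round}
\Else \Comment{a \emph{placement} round}
 \For{$n=1,2,4,\dots,n_{\max}$, until an account is selected}
  \State $j\gets j_n(x_t)$ and $r\gets j\bmod 3$.
  \If{$n=n_{\max}$} $a\gets+$
  \Else
   \State Append $j$ to $w_{n,r}$, and let $a$ be the action of the descent rule.
   \If{$a=\down$, $n\ge N$, and this is the $h$-th action $\down$ at cell $(n,j)$ with $h\le H$}
    \State Name cell $j$ to $\mathcal L_{n,r,h}$, and replace $a$ by the sign it writes.
   \EndIf
  \EndIf
  \If{$a\ne\down$} select the account $(n,j,a)$.
  \EndIf
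 \EndFor
\EndIf
\State Output the forecast $p_t$ of the selected account, and add $v_t-p_t$ to its balance.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:upper} uses at most $8N$ accounts.
\end{lemma}
\begin{proof}
There are fewer than $2N$ cells of resolution at most $N$. A finer cell is reached only after $H$ rounds have been placed in the accounts of its parent. This can happen for at most $T/H\le N$ parents. So at most $4N$ cells are used.
\end{proof}

\begin{lemma}\label{lem:balance}
Suppose that $|\sum(v_t-x_t)|\le\Lambda\sqrt k$ whenever the sum runs over $k$ consecutive uses of one account. Let $W_{n,r}$ be the cost of the descent rule on the final word $w_{n,r}$. Then the final balances satisfy
\begin{equation}\label{eq:balance}
\sum|Z|\le48N+3+\frac{\Lambda^2}2+9H\sum_{n\ge N}\frac{\opt(n,n)}n+(3+2\Lambda^2)\sum_{n,r}W_{n,r},
\end{equation}
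where $n$ runs over resolutions. If $\Lambda=0$ and the descent rules always answer $\down$, the last term can be omitted.
\end{lemma}
\begin{proof}
Consider an account of the cell $(n,j)$, with forecast $p$ and final balance $Z>3$. Let $t_1$ be the last round on which its balance moved from at most $3$ to above $3$. Forecasts lie in $[-1,2]$, so one round changes a balance by at most $5/2$. A correction starts from a balance of absolute value above $3$, so round $t_1$ was a placement. It left a balance of at most $6$.

Suppose the account is used $k$ more times, and that $k_+$ of these uses are placements with sign $+$. Those have $x_t-p\le2/n$. The others are corrections or placements with sign $-$, and have $x_t-p\le-1/n$. Hence
\begin{equation}\label{eq:oneaccount}
Z\le6+\frac{3k_+}n-\frac kn+\Lambda\sqrt k\le6+\frac{3k_+}n+\frac{\Lambda^2n}4.
\end{equation}

On every placement round $t>t_1$, whichever account it selects, our account was not eligible for correction. Therefore $x_t>p-1/n\ge(j-2)/n$. This gives $j_n(x_t)\ge j-2$ and, if $n\ge2$, also $j_{n/2}(x_t)\ge\lfloor j/2\rfloor-1$. The letters of any one word are congruent modulo $3$, so we obtain two conclusions.
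\begin{enumerate}
\item[(i)] If $n<n_{\max}$, each of the $k_+$ placements is right-safe in its word at resolution $n$.
\item[(ii)] If $n\ge2$, round $t_1$ is right-safe in its word at resolution $n/2$. The descent rule answered $\down$ there.
\end{enumerate}
For an account with $Z<-3$, later placements have $x_t<(j+3)/n$. So $j_n(x_t)\le j+2$ and $j_{n/2}(x_t)\le\lfloor j/2\rfloor+1$, and the same statements hold with signs and directions reversed.

Now sum \eqref{eq:oneaccount} over accounts. The constant terms, together with the accounts having $|Z|\le3$, give at most $48N$.

Next consider the middle terms. Placements at resolution $n_{\max}$ give at most $3T/n_{\max}\le3$. By (i), placements signed by a descent rule give at most $3\sum W_{n,r}$. The labeler $\mathcal L_{n,r,h}$ is given each cell at most once, so it plays a legal game of at most $n$ rounds. By (i), the signs of its that we count can never be erased, so there are at most $\opt(n,n)$ of them. There are $3H$ labelers at each resolution, which gives the fourth term of \eqref{eq:balance}.

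Finally consider the terms $\Lambda^2n/4$. The two accounts at resolution $1$ give $\Lambda^2/2$. By (ii), any other account can be charged to a pair consisting of its parent cell and a direction, and this pair contributes $n/2$ to some $W_{n/2,r}$. Each pair is charged at most four times, for a total of at most $2\Lambda^2\sum W_{n,r}$. Both charges to the descent rules vanish under the last hypothesis of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are finitely many deterministic forecasters that output only account forecasts and use at most $8N$ values on every signal sequence. As in \cite{Har22}, the minimax theorem reduces our task to finding one such forecaster for each mixed strategy of the adversary. Fix that strategy and run Algorithm~\ref{alg:upper} with
\[x_t:=\E[y_t\mid z_1,\dots,z_{t-1}].\]
This is well defined by induction, since it depends only on the forecaster's behavior before round $t$. On histories of probability zero, choose $x_t$ arbitrarily.

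Let $\zeta_t$ be martingale differences in a filtration for which $p_t$ is predictable, with $\E\zeta_t^2\le s^2$. Put $M_p=\sum_{t:p_t=p}\zeta_t$. Orthogonality gives $\E\sum_pM_p^2\le s^2T$, and at most $8N$ of the $M_p$ are nonzero. By Cauchy--Schwarz,
\begin{equation}\label{eq:noise}
\E\sum_p|M_p|\le s\sqrt{8NT}.
\end{equation}
This applies to $y_t-\hat y_t$ in the filtration of the entire history, with $s^2=\sigma^2$. It also applies to $\hat y_t-x_t$ in the filtration of the signals, with $s^2=1+\sigma^2$. Since $b\le1$ and there are $O(\log T)$ resolutions, the fourth term of \eqref{eq:balance} is at most $T^{1+o(1)}N^{b-2}$.

For (a), take $v_t=x_t$ and let the descent rules always answer $\down$. Write $y_t-p_t=(y_t-\hat y_t)+(\hat y_t-x_t)+(x_t-p_t)$. Apply \eqref{eq:noise} to the first two terms and Lemma~\ref{lem:balance}, with $\Lambda=0$, to the third.

For (b), take $v_t=\hat y_t$ and use the rules of Fact~\ref{fact:descent}. There are at most $8T$ possible accounts. The values of $\hat y_t-x_t$ at the successive uses of a fixed account, padded with zeros, are martingale differences bounded by $3/2$. By Azuma's inequality and a union bound over at most $8T^3$ runs of consecutive uses, the hypothesis of Lemma~\ref{lem:balance} holds with $\Lambda^2=20\ln(2T)$, except with probability $1/T$. The exceptional event contributes $O(1)$ to $\E\sum|Z|$. Now write $y_t-p_t=(y_t-\hat y_t)+(\hat y_t-p_t)$, and apply \eqref{eq:noise} and \eqref{eq:balance}, using $N\le\sqrt T\le T^\gamma$.
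\end{proof}

\subsection{Lower Bounding the Error using Sign Preservation}\label{sec:lower}

Fix $\eta>0$ and an interval $J\subseteq[0,1]$ of positive length. In this subsection and in the appendix, $c$ and $C$ denote small and large positive constants depending only on $\eta$ and $J$. They may change from line to line.

\begin{theorem}\label{thm:lower}
Let $1\le\ell\le cT$, and put $R=T\ell^{b-2-2\eta}$ and $B=\ell^{5-2b}$. In each case below, some oblivious adversary forces the stated expected error.
\begin{enumerate}
\item[(a)] If the forecaster uses at most $\ell/3$ values, the error is at least $cR$.
\item[(b)] If all forecasts in $J$ have the same channel, and $1-\Delta\ge C\ell/T$ for that channel, the error is at least $c\min\{R,\sqrt{(1-\Delta)\ell T}\}$.
\item[(c)] If $B\le cT$ and every channel has $\Delta\le B/T$, the error is at least $cR$.
\item[(d)] If $B\le cT$ and all forecasts in $J$ have blind channels, the error is at least $c\min\{R,B\}$.
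\end{enumerate}
\end{theorem}

The adversary follows a random word with the following property. It is the worst-case preservation property of \cite{DDF}, adapted to words of random length.

\begin{definition}\label{def:evasive}
Let $X$ be a random finite word over $[n]$, and let $(x_1,\dots,x_i)$, $i\ge1$, be a prefix that occurs with positive probability. Condition on $X$ beginning with this prefix. The \emph{weight} of the prefix is the smaller of two probabilities: that all later letters are strictly greater than $x_i$, and that all are strictly smaller. (Both events hold if the word ends there.) We call $X$ \emph{$\eps$-evasive} if every such prefix has weight at least $\eps$.
\end{definition}

\begin{theorem}\label{thm:words}
For every $\ell\ge1$ there are integers $n\le C\ell^{1+\eta}$ and $L\le C\ell$, and an $\eps$-evasive word over $[n]$ with $\eps\ge c\,\ell^{b-1-\eta}$, whose letters are always distinct, whose length is always at most $L$, and whose expected length is at least $\ell$.
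\end{theorem}

We prove Theorem~\ref{thm:words} in Section~\ref{sec:reuse}.

\paragraph{Setup for Algorithm~\ref{alg:lower}}
Take the word of Theorem~\ref{thm:words}. Divide the middle third of $J$ into consecutive disjoint intervals $I_1,\dots,I_n$ of width $w=|J|/(3n)$, with midpoints $u_1,\dots,u_n$. Let $m=\lfloor T/L\rfloor$, so that $\ell m\ge cT$. The adversary has a parameter $\xi\in[0,w/4]$.

\begin{algorithm}[ht]
\caption{Oblivious adversary for Theorem~\ref{thm:lower}}\label{alg:lower}
\begin{algorithmic}[1]
\State Draw the word $X=(X_1,\dots,X_\lambda)$ and independent uniform signs $\omega_1,\dots,\omega_\lambda$.
\For{epoch $i=1,\dots,\lambda$}
\State Output $m$ independent outcomes with mean $u_{X_i}+\omega_i\xi$.
\EndFor
\State Let $\tau=\lambda m$. Toss a fair coin, and output its value on all of the remaining $T-\tau$ rounds.
\end{algorithmic}
\end{algorithm}

Since the adversary is oblivious, we may assume that the forecaster is deterministic. A final run of ones cannot decrease any $E_t(p)$, and a final run of zeros cannot increase any. Therefore
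\begin{equation}\label{eq:freeze}
\E\,\calerr(T)\ge\tfrac12\,\E\,\calerr(\tau).
\end{equation}
For $t\le\tau$, let $q_t$ be the mean of $y_t$ in its epoch. A round of epoch $i$ is \emph{close} if $p_t\in I_{X_i}$. Let $S$ be the expected number of close rounds. The first lemma handles rounds that are not close, using the potential from the proof of \cite[Theorem~6.1]{DDF}.

\begin{lemma}\label{lem:far}
We have $\E\,\calerr(\tau)\ge\frac\eps2\,\E\sum_{t\le\tau}|q_t-p_t|$. In particular, if $S\le\ell m/2$ then $\E\,\calerr(\tau)\ge cR$.
\end{lemma}
\begin{proof}
Let $d_t(p)=1$ if $q_t\ge p$, and $d_t(p)=-1$ otherwise. Let $F_t(p)$ be the event that $d_s(p)=d_t(p)$ for all $s\in[t,\tau]$. For $t\le\tau$ define
\[
\Phi_t=\sum_p\Big(\one_{F_t(p)}\,\big(d_t(p)E_t(p)\big)_+-\frac\eps2|E_t(p)|\Big),
\]
and define $\Phi_t^-$ in the same way with $E_{t-1}$ in place of $E_t$. Then $\Phi_1^-=0$ and $\Phi_\tau\le\calerr(\tau)$. For $t<\tau$, the event $F_t(p)$ implies both $F_{t+1}(p)$ and $d_{t+1}(p)=d_t(p)$. Hence $\Phi_{t+1}^-\ge\Phi_t$.

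Condition on $t\le\tau$, on the letters and signs $\omega_i$ up to the current epoch, and on the outcomes and signals before round $t$. Evasiveness gives $F_t(p_t)$ some probability $a\ge\eps$, and this event is conditionally independent of $y_t$. The function $x\mapsto ax_+-\frac\eps2|x|$ is convex, with both slopes at least $\eps/2$. Its argument $d_t(p_t)E_{t-1}(p_t)$ receives an increment of mean $|q_t-p_t|$. By Jensen's inequality, $\Phi_t-\Phi_t^-$ has conditional mean at least $\frac\eps2|q_t-p_t|$. Summing over $t$ proves the first claim.

A round that is not close has $|q_t-p_t|\ge w/4$, and $\E\tau\ge\ell m$. If $S\le\ell m/2$, the bound is therefore at least $\eps w\ell m/16\ge cR$.
\end{proof}

For close rounds we use that the letters of $X$ are distinct. This gives
\begin{equation}\label{eq:cells}
\calerr(\tau)\ge\sum_{i\le\lambda}|A_i|,\qquad\text{where}\quad A_i:=\sum_{t\le\tau:\ p_t\in I_{X_i}}(y_t-p_t).
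\end{equation}
The next two lemmas, proved in Appendix~\ref{app:hidden}, say that the $A_i$ remain uncertain even given all the signals. In the first, the uncertainty comes from individual outcomes. In the second, it comes from the signs $\omega_i$. Let $\Delta_t$ be the value of $\Delta$ for the channel used on round $t$.

\begin{lemma}\label{lem:erased}
Let $\xi=0$ and $S\ge\ell m/2$. Under the hypothesis of Theorem~\ref{thm:lower}(b), $\E\,\calerr(\tau)\ge c\sqrt{(1-\Delta)\ell T}$.
\end{lemma}

\begin{lemma}\label{lem:weak}
Suppose $S\ge\ell m/2$, $\E\sum_{t\le\tau}\Delta_t\le B\le\ell m/4$, and $\xi\le c\sqrt{\ell/B}$. Then $\E\,\calerr(\tau)\ge\xi\ell m/16$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In cases (a) and (b), take $\xi=0$. In cases (c) and (d), take $\xi=c\,\ell^{b-2-\eta}$. This is at most $w/4$ because $b\le1$, and it is small enough for Lemma~\ref{lem:weak} because $\sqrt{\ell/B}=\ell^{b-2}$.

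By \eqref{eq:freeze} and Lemma~\ref{lem:far}, we may assume $S>\ell m/2$. This is impossible in case (a), where at most $\ell/3$ epochs can contain a close round. Case (b) is Lemma~\ref{lem:erased}, and case (c) is Lemma~\ref{lem:weak}.

In case (d), let $B'$ be the expected number of rounds $t\le\tau$ with $p_t\notin J$. If $B'\le B$, Lemma~\ref{lem:weak} applies. Otherwise, note that each forecast outside $J$ lies either below all the means $q_t$ or above all of them, by at least $|J|/3$. Summing the errors $E_\tau(p)$ with the corresponding signs gives $\E\,\calerr(\tau)\ge|J|B'/3\ge cB$.
\end{proof}

\section{Removing Reuse from the Sign-Preservation Game}\label{sec:reuse}

In this section we prove Theorem~\ref{thm:words}. We begin by turning an optimal pointer into a random word. This step is due to \cite[Section~3.1]{Zou26}, and we include its short proof.

\begin{lemma}\label{lem:minimax}
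There is a random word over $[n]$ of length at most $n$ for which the expected sum of the weights of its prefixes is at least $\opt(n,n)/2$.
\end{lemma}
\begin{proof}
A \emph{table} assigns a sign to every nonempty word of length at most $n$, and so labels each position of a word according to the prefix ending there. A position \emph{scores} if it is labeled $+$ and all later letters are strictly greater, or is labeled $-$ and all later letters are strictly smaller.

Given a distribution over tables, consider the labeler that erases every sign it may and writes the majority sign. An optimal pointer produces a word that leaves at least $\opt(n,n)$ signs. Each of the corresponding positions scores against a random table with probability at least $1/2$. By the minimax theorem, one random word has expected score at least $\opt(n,n)/2$ against every table. Against the table that always picks the sign less likely to score, the expected score is the expected sum of the weights.
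\end{proof}

We use three operations on random words.

\begin{lemma}\label{lem:ops}
Let $X$ and $X'$ be random words over $[n]$ and $[n']$.
\begin{enumerate}
\item[(a)] \emph{Deletion.} Keep or delete each letter of $X$ by a rule that depends only on the prefix ending at that letter. If every kept letter ends a prefix of weight at least $\eps$, the result is $\eps$-evasive.
\item[(b)] \emph{Substitution.} Form $X\circ X'$ by replacing each letter $X_i$ with $(X_i,X'_{i,1}),(X_i,X'_{i,2}),\dots$, where the $X'_i$ are independent copies of $X'$, independent of $X$. Order the $nn'$ pairs lexicographically. If $X$ is $\eps$-evasive and $X'$ is $\eps'$-evasive, then $X\circ X'$ is $\eps\eps'$-evasive. Expected lengths multiply, as do the expected numbers of occurrences of given letters.
\item[(c)] \emph{Shift.} Add one independent uniform element of $[K]$ to all letters of $X$. This preserves $\eps$-evasiveness. Afterward, each letter occurs at most $\E|X|/K$ times in expectation.
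\end{enumerate}
\end{lemma}
\begin{proof}
In each case we check the two probability bounds under a finer conditioning, and then average. For (a), condition on the prefix of $X$ that ends at the kept letter. Deleting later letters cannot destroy either event. For (b), suppose the current letter is $(X_i,X'_{i,j})$. Condition on $i$ and $j$, on $X_1,\dots,X_i$, on the earlier copies of $X'$, and on the first $j$ letters of $X'_i$. The remainders of $X$ and of $X'_i$ are independent. With probability at least $\eps\eps'$ both stay strictly above their current letters, and then so does $X\circ X'$. The other direction is symmetric. For (c), condition on the shift. The claims about expectations follow from independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:words}]
Fix $n_0$, large in terms of $\eta$, with $\opt(n_0,n_0)\ge n_0^{b-\eta/2}$. Let $D=\log_2(8n_0)$.

\paragraph{Step 1: equal weights}
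Take the word of Lemma~\ref{lem:minimax} over $[n_0]$. Prefixes of weight at most $1/(4n_0)$ contribute at most $1/4\le\opt(n_0,n_0)/4$ to the expected sum. The other weights fall into at most $D$ dyadic ranges. So some range $(\eps_1,2\eps_1]$ contributes at least $\opt(n_0,n_0)/(4D)$. Keep only the letters whose prefixes have weight in this range. We obtain an $\eps_1$-evasive word $X$ whose expected length $s\le n_0$ satisfies
\[
s\eps_1\ge n_0^{b-\eta/2}/(8D).
\]

\paragraph{Step 2: as many letters as cells}
Let $k=\lceil n_0/s\rceil$. Let $X'$ list the positions of a simple random walk started at $0$, up to but excluding its first visit to $\pm k$. Its alphabet has $2k-1$ letters, and its length has mean $k^2$ and finite variance. From a position $x$, the walk steps up and then reaches $k$ before $x$ with probability $1/(2(k-x))\ge1/(4k)$. By symmetry, $X'$ is $1/(4k)$-evasive.

The word $X\circ X'$ has expected length $\mu=sk^2$, and $n_0k\le\mu\le2n_0k$. It is $\eps_2$-evasive for $\eps_2=\eps_1/(4k)$. Since $b\le1$ and $\mu\ge n_0$, for large $n_0$ we have
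\[
\mu\eps_2=\frac{s\eps_1k}4\ge\frac{(n_0k)^{b-\eta/2}}{32D}\ge\frac{\mu^{b-\eta/2}}{64D}\ge\mu^{b-\eta}.
\]
Shift $X\circ X'$ with $K=2n_0k$, and call the result $Y$. Then $Y$ is $\mu^{b-1-\eta}$-evasive and has expected length $\mu$. Its alphabet has size at most $4\mu\le\mu^{1+\eta/2}$, and each letter occurs at most once in expectation. Let $V=\E|Y|^2<\infty$.

\paragraph{Step 3: few collisions}
Let $Y_0$ be the one-letter word over a one-letter alphabet, and let $Y_d=Y\circ Y_{d-1}$. Then $Y_d$ is $\mu^{d(b-1-\eta)}$-evasive, and each letter occurs in it at most once in expectation. Its length is distributed as generation $d$ of a Galton--Watson process with mean $\mu>1$ and finite variance. Hence $\E|Y_d|=\mu^d$ and $\E|Y_d|^2\le C_1\mu^{2d}$, with $C_1$ independent of $d$.

Let $c_d$ be the expected number of ordered pairs of different positions in $Y_d$ that carry the same letter. Pairs inside one copy of $Y_{d-1}$ contribute $\mu c_{d-1}$. Let $e_x\le1$ be the expected number of occurrences of the letter $x$ in $Y_{d-1}$. Two independent copies have $\sum_xe_x^2\le\sum_xe_x=\mu^{d-1}$ matching pairs in expectation, and the expected number of pairs of copies is at most $V$. Therefore
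\[
c_d\le\mu c_{d-1}+V\mu^{d-1},\qquad\text{and so}\qquad c_d\le dV\mu^{d-1}.
\]

\paragraph{Step 4: no collisions}
Substitute into $Y_d$ a word consisting of one uniform letter from $[\lceil2dV\rceil]$. That word is $1$-evasive, so evasiveness and length are unchanged, while the expected number of matching pairs falls below $\mu^d/2$. Delete every letter that has occurred before. The expected length is still at least $\mu^d/2$. Now keep only the first $L=\lceil C_1\mu^d\rceil$ letters. Since $(x-L)_+\le x^2/(4L)$, the expected length is still at least $\mu^d/4$.

Choose the least $d$ with $\mu^d\ge4\ell$. The final word has distinct letters and expected length at least $\ell$, and $L\le C\ell$. It is $c\,\ell^{b-1-\eta}$-evasive. Its alphabet has size at most $\lceil2dV\rceil\mu^{d(1+\eta/2)}\le C\ell^{1+\eta}$.
\end{proof}

Against any labeler, this word leaves at least $\eps\ell$ signs in expectation. It follows that the original game of \cite{QV21}, with $n$ cells and $n$ rounds, also has value $n^{b+o(1)}$. So $\theta$ is the same whichever version of the game is used to define it.

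\begin{thebibliography}{HMRZ26}
\bibitem[BFP+14]{BFP14} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin, and Cs. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.
\bibitem[Che26]{Che26} Chen. Narrowing the sequential calibration gap from both sides. arXiv:2612.20611, 2026.
\bibitem[CLNR26]{CLNR26} N. Collina, J. Lu, G. Noarov, and A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
\bibitem[Daw82]{Daw82} A. P. Dawid. The well-calibrated Bayesian. \emph{Journal of the American Statistical Association}, 77(379):605--610, 1982.
\bibitem[DDF+25]{DDF} Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025. arXiv:2406.13668.
\bibitem[DF26]{DF26} E. Dai and M. Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.
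\bibitem[FV98]{FV98} D. Foster and R. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2):379--390, 1998.
\bibitem[Har22]{Har22} S. Hart. Calibrated forecasts: the minimax proof. arXiv:2209.05863, 2022.
\bibitem[HLL00]{HLL00} D. Helmbold, N. Littlestone, and P. Long. Apple tasting. \emph{Information and Computation}, 161(2), 2000.
\bibitem[HMRZ26]{HMRZ26} Z. Huang, J. Morgenstern, A. Roth, and C. J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.
\bibitem[Noa26]{Noa26} G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
\bibitem[QV21]{QV21} M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. In \emph{STOC}, 2021. arXiv:2012.03454.
\bibitem[Zha26]{Zha26} Z. Zhang. Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928, 2026.
\bibitem[Zou26]{Zou26} Z. Zou. The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.
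\end{thebibliography}

\appendix

\section{Deferred Proofs for Section~\ref{sec:lower}}\label{app:hidden}

All means $q_t$ lie in $[\kappa,1-\kappa]$, where $\kappa=|J|/3$.

\begin{proof}[Proof of Lemma~\ref{lem:erased}]
Let $Q$ be the channel of $J$, and let $\rho=\sum_z\min\{Q_0(z),Q_1(z)\}$. By \eqref{eq:overlap} we have $\rho\ge(1-\Delta)/2$, so the hypothesis gives $\rho m\ge1$.

We realize the channel as follows. On every round, after the forecast, toss an independent coin with success probability $\rho$. On a close round with a success, draw the signal from $\min\{Q_0,Q_1\}/\rho$ and call the round \emph{erased}. On any other close round, draw it from the normalized remainder of $Q_{y_t}$. The outcome of an erased round affects no signal and no forecast.

Let $K_i$ be the number of erased rounds in epoch $i$. Condition on $X$, the coins, the signals, and all outcomes except those $K_i$. Then $A_i$ is a constant plus a binomial variable with $K_i$ trials and success probability in $[\kappa,1-\kappa]$. By binomial anticoncentration, the conditional mean of $|A_i|$ is at least $c\sqrt{K_i}$.

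Whether a round is close is decided before its coin is tossed, so $\E\sum_iK_i=\rho S\ge\rho\ell m/2$. Each $K_i$ is at most the number of successes in its epoch, so $\E\sum_iK_i^2\le2L(\rho m)^2$. For all $x\ge0$ we have $\sqrt x\ge x-x^2/4$. Apply this with $x=K_i/M$, where $M=2\rho mL/\ell\le C\rho m$:
\[
\E\sum_i\sqrt{K_i}\ge\frac1{\sqrt M}\Big(\frac{\rho\ell m}2-\frac{2L(\rho m)^2}{4M}\Big)=\frac{\rho\ell m}{4\sqrt M}\ge c\,\ell\sqrt{\rho m}\ge c\sqrt{\rho\ell T}.
\]
The lemma follows from \eqref{eq:cells}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
For a channel $Q$ and $q\in[\kappa,1-\kappa]$, write $Q_q=qQ_1+(1-q)Q_0$. Then
\begin{equation}\label{eq:mix}
\kappa(Q_0+Q_1)\le Q_q\le Q_0+Q_1.
\end{equation}
Let $\mathcal G$ be generated by $X$ and the signals up to round $\tau$. The channel on each round is a function of earlier signals, so the likelihood factors over epochs. Thus, given $\mathcal G$, different epochs have independent signs and outcomes. Given $\omega_i$ as well, the outcomes within epoch $i$ are independent. Let $\pi_i=\Pr[\omega_i=1\mid\mathcal G]$.

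\paragraph{The effect of $\omega_i$ on $A_i$}
Consider a round $t$ of epoch $i$, with channel $Q$, signal $z$ and midpoint $u=u_{X_i}$. By Bayes' rule,
\[
D_t:=\E[y_t\mid\mathcal G,\omega_i=1]-\E[y_t\mid\mathcal G,\omega_i=-1]
=\frac{2\xi\,Q_0(z)Q_1(z)}{Q_{u+\xi}(z)\,Q_{u-\xi}(z)}.
\]
By \eqref{eq:mix}, $0\le D_t\le C\xi$. Given $X$, $\omega_i$ and the earlier signals, $z$ has law $Q_{u\pm\xi}$. So \eqref{eq:overlap} and \eqref{eq:mix} show that $D_t$ has conditional mean at least $\xi(1-\Delta_t)$.

The two values of $\E[A_i\mid\mathcal G,\omega_i]$ differ by the sum of $D_t$ over the close rounds of epoch $i$. Hence $\E[\,|A_i|\mid\mathcal G]$ is at least that sum multiplied by $\min\{\pi_i,1-\pi_i\}=\frac12-|\pi_i-\frac12|$. Summing over epochs gives
\begin{equation}\label{eq:twopoint}
\E\sum_{i\le\lambda}|A_i|\ge\frac\xi2(S-B)-C\xi m\,\E\sum_{i\le\lambda}\big|\pi_i-\tfrac12\big|.
\end{equation}

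\paragraph{What the signals reveal about $\omega_i$}
Given $X$, the posterior probability of $\omega_i=1$ is a martingale that starts at $1/2$ and moves only during epoch $i$. When its value is $\pi$, the next signal has law $Q_q$ with $q=u+(2\pi-1)\xi$, and the increment is
\[
2\xi\,\pi(1-\pi)\,\frac{Q_1(z)-Q_0(z)}{Q_q(z)}.
\]
By \eqref{eq:mix}, its conditional variance is at most $C\xi^2\Delta_t$. Hence $\E\sum_i(\pi_i-\frac12)^2\le C\xi^2B$. There are at most $L\le C\ell$ epochs, so Cauchy--Schwarz gives $\E\sum_i|\pi_i-\frac12|\le C\xi\sqrt{B\ell}$.

The right side of \eqref{eq:twopoint} is therefore at least $\xi\ell m/8-C\xi^2m\sqrt{B\ell}$. This is at least $\xi\ell m/16$ when $\xi\le c\sqrt{\ell/B}$. Apply \eqref{eq:cells}.
\end{proof}

\section{Proofs of the Main Theorems}\label{app:main}

Throughout, $T$ is large and $\eta>0$ is arbitrarily small. We use the identity $1-\theta=(2-b)/(5-2b)$. Unless stated otherwise, $J=[0,1]$.

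\begin{proof}[Proof of Theorem~\ref{thm:channel}]
The case $\sigma=0$ is Fact~\ref{fact:known}. Otherwise let $\ell=\max\{1,(T/\sigma^2)^{1/(5-2b)}\}$, so that the claimed rate is $T^\gamma+T\ell^{b-2}$.

\emph{Upper bound.} If $\sigma^2\ge T$, use the trivial bound $T$. Otherwise let $N$ be the largest power of two that is at most $\min\{\ell,\sqrt T\}$. Then $\sigma\sqrt{NT}\le T\ell^{b-2}$ and $TN^{b-2}\le4\max\{T\ell^{b-2},\sqrt T\}$. Use the estimate of Lemma~\ref{lem:estimator}. Apply Theorem~\ref{thm:upper}(a) if $\sigma\ge1$, and Theorem~\ref{thm:upper}(b) if $\sigma<1$. For a fixed noisy channel, part (a) alone suffices.

\emph{Lower bound.} A forecaster with perfect feedback can simulate any channel, so Fact~\ref{fact:known} gives the bound $T^{\gamma-o(1)}$. We may therefore assume $T\ell^{b-2}\ge T^\gamma$, which implies $\ell\le T^{1-\gamma}$. Let $C_0$ be a large constant depending on $\eta$.

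If $\sigma^2\ge C_0$, then $B=\max\{1,T/\sigma^2\}\le cT$ and $\Delta\le1/\sigma^2\le B/T$. So Theorem~\ref{thm:lower}(c) applies.

If $\sigma^2<C_0$, then $1-\Delta=\sigma^2/(1+\sigma^2)\ge c\sigma^2=cT\ell^{2b-5}$. Hence
\[
\frac{(1-\Delta)T}\ell\ge c\,\frac{(T\ell^{b-2})^2}{\ell^2}\ge c\,T^{4\gamma-2},
\]
which tends to infinity. So Theorem~\ref{thm:lower}(b) applies, and $\sqrt{(1-\Delta)\ell T}\ge cT\ell^{b-2}$.

In both cases the error is at least $cT^{-2\eta}\cdot T\ell^{b-2}$, with $c$ independent of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
The observed bit is an unbiased estimate of $\mu_t$ with variance at most $1/4$. Theorem~\ref{thm:upper}(a), with $\mu_t$ as the outcome and $N=\Theta(T^{1/(5-2b)})$, gives the upper bound.

For the lower bound, restrict the adversary to $\mu_t=\frac14+\frac12y_t$ with $y_t\in\{0,1\}$. The observed bit is then $y_t$ flipped with probability $1/4$. The error of the forecasts $p_t$ against $\mu_t$ is half the error of the forecasts $2p_t-\frac12$ against $y_t$. Clip these forecasts and apply Theorem~\ref{thm:channel}.
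\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
A perfect channel has disjoint supports and so reveals $y_t$. The first case is thus Fact~\ref{fact:known}. The fourth is Theorem~\ref{thm:lower}(c) with $\ell=1$.

In the second case, use on each round the estimate of Lemma~\ref{lem:estimator} for the channel of the clipped forecast. Its variance is $O(1)$, so Theorem~\ref{thm:upper}(a) with $N=\Theta(T^{1/(5-2b)})$ gives $T^{\theta+o(1)}$. For the lower bound, let $J$ be an interval with a noisy channel, and apply Theorem~\ref{thm:lower}(b) with $\ell=T^{1/(5-2b)}$.

In the third case, let $B=T^{1/(2-\theta)}$, so that $TB^{\theta-1}=B$. For the lower bound, let $J$ be an interval with a blind channel, and apply Theorem~\ref{thm:lower}(d) with $\ell=B^{1/(5-2b)}$. For the upper bound, fix a forecast $p^*$ whose channel $Q^*$ is not blind. Let $Q$ be the channel that applies $Q^*$ with probability $B/T$ and otherwise outputs a new, blank symbol. Then $\Delta(Q)=\Delta(Q^*)B/T$. By Theorem~\ref{thm:upper}(a) with $N=\Theta(\ell)$, some forecaster for $Q$ has expected error at most $T^{1+o(1)}B^{\theta-1}$. Simulate it as follows. On each round, with probability $B/T$, announce $p^*$ and pass it the signal. Otherwise announce its forecast and pass it a blank. Each replaced forecast changes the error by at most $2$, so the expected error is at most $T^{o(1)}B+2B$.
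\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
For $N<8$ the upper bound is trivial. Otherwise apply Theorem~\ref{thm:upper}(b) with $\sigma=0$ and the largest power of two that is at most $\min\{N/8,\sqrt T\}$. The lower bound $T^{\gamma-o(1)}$ is Fact~\ref{fact:known}. If $TN^{b-2}\ge T^\gamma$, then $N\le T^{1-\gamma}$, and Theorem~\ref{thm:lower}(a) with $\ell=3N$ gives expected error at least $cT^{-2\eta}\cdot TN^{b-2}$.
\end{proof}

\end{document}
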